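\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Perturbations of a hybrid algorithm]{On the perturbations that preserve the strong convergence of a hybrid algorithm for a variational inequality problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be a quasi-nonexpansive self-mapping of a closed convex subset $Q$ of a real Hilbert space $\Hs$, with $I-T$ demiclosed at $0$, and let $F$ and $f$ be Lipschitzian mappings with $F-f$ strongly monotone. May and BinAli used the process
\[
x_{n+1}=\beta_nx_n+(1-\beta_n)P_Q\left(\alpha_nf(x_n)+(I-\alpha_nF)Tx_n+e_n\right)
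\]
to solve the variational inequality for $F-f$ over the fixed point set of a nonexpansive $T$, assuming that $\sum\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$. For $\{\beta_n\}$ bounded away from $0$ and $1$ and $\dim\Hs\geq3$, we determine exactly the sequences $\{e_n\}$ for which the process converges strongly to the solution of every such problem. We also give a necessary and sufficient condition for convergence on each individual problem, valid on a class of errors which cannot be enlarged when $\dim\Hs=\infty$. We deduce an explicit cancellation condition which is sharp even for linear nonexpansive mappings.
\end{abstract}
\maketitle

\section{Introduction}

In what follows, $Q$ denotes a nonempty closed convex subset of a real Hilbert space $\Hs$, and $P_Q$ is the metric projection onto $Q$. We call $(Q,T,F,f)$ a \emph{problem} if the following two assumptions hold.
\begin{enumerate}
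\item[(A1)] $T:Q\to Q$ has a nonempty fixed point set $C$ and is quasi-nonexpansive (i.e., $\|Tx-p\|\leq\|x-p\|$ for $x\in Q$, $p\in C$), and $I-T$ is demiclosed at $0$ (i.e., $\xi_j\rightharpoonup\xi$ and $\xi_j-T\xi_j\to0$ imply $\xi\in C$).
\item[(A2)] $F,f:Q\to\Hs$ are Lipschitzian and $G:=F-f$ is strongly monotone with coefficient $\mu>0$.
\end{enumerate}
Every nonexpansive $T:Q\to Q$ with a fixed point satisfies (A1), and under (A1) the set $C$ is closed and convex (see \cite{BC}). Hence the variational inequality
\begin{equation}
\text{Find }q\in C\text{ such that }\ip{G(q)}{p-q}\geq0\text{ for all }p\in C \tag{VIP}
\end{equation}
has exactly one solution $q^*$. Our purpose is to find out which errors can be committed in the iterative computation of $q^*$. We begin with the earlier work.

In 1967, Halpern \cite{Hal} studied, for nonexpansive $T$, the process
\[
x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,
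\]
which corresponds to $F=I$ and $f\equiv u$. He observed that a general convergence theorem requires
\begin{enumerate}
\item[(C1)] $\alpha_n\to0$,
\item[(C2)] $\sum_{n=0}^{\infty}\alpha_n=\infty$.
\end{enumerate}
In 2000, Moudafi \cite{Mou} replaced $u$ by a contraction, and in 2001 Yamada \cite{Yam} treated a general strongly monotone $F$. The two methods were merged by Tian \cite{Tia} and by Ceng, Ansari and Yao \cite{CAY}. Suzuki \cite{Suz} showed that (C1) and (C2) suffice for Halpern's process once $T$ is averaged with the identity. For averaged schemes without errors, Maing\'e \cite{Mai} and Tian and Jin \cite{TJ} allowed $T$ to satisfy only (A1).

In 2021, May and BinAli \cite{MB} introduced the algorithm
\begin{equation}
x_0\in Q,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)P_Q\left(\alpha_nf(x_n)+(I-\alpha_nF)Tx_n+e_n\right), \tag{HPA}
\end{equation}
with $\alpha_n\in\,]0,1]$ and $\beta_n\in[0,1]$. They assumed that $T$ is nonexpansive and that the Lipschitz coefficient of $f$ is smaller than the strong monotonicity coefficient of $F$. Their main result \cite[Theorem 4.1]{MB} gives $x_n\to q^*$ under (C1), (C2), the condition
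\begin{equation}
0<\liminf\beta_n\leq\limsup\beta_n<1 \tag{h1}
\end{equation}
(or an alternative condition (h2), recalled in Section 6), and
\begin{equation}\label{old}
\sum_{n=0}^\infty\|e_n\|<\infty\quad\text{or}\quad\frac{\|e_n\|}{\alpha_n}\to0 .
\end{equation}
Condition \eqref{old} is used again in \cite{May}. Inexact Halpern-type schemes are also studied by Kanzow and Shehu \cite{KS} and, quantitatively, by Dumitru and Leu\c{s}tean \cite{DL1,DL2}. For approximate solutions under merely bounded errors, see \cite{LMT}. As far as we know, the deterministic error conditions in this literature bear only on the norms of the errors.

Cancellation between errors has been exploited in stochastic approximation. To describe this, we fix some notation for the whole paper, where (C1) and (C2) are always assumed. Put
\[
\lambda_n=1-\beta_n,\qquad\gamma_n=\lambda_n\alpha_n,\qquad w_n=\lambda_ne_n,\qquad\Delta\varphi_n=\varphi_{n+1}-\varphi_n .
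\]
Let $n_0=0$, and let $n_{k+1}$ be the least integer for which the \emph{block} $I_k=\{n_k,\dots,n_{k+1}-1\}$ satisfies $\sum_{I_k}\alpha_n\geq1$. Then $\sum_{I_k}\alpha_n\leq2$. The letter $J$ stands for an interval of integers, possibly empty. The condition of Kushner and Clark \cite{KC} reads
\begin{equation}
\lim_{k\to\infty}\ \max_{J\subset I_k}\Big\|\sum_{n\in J}w_n\Big\|=0. \tag{KC}
\end{equation}
Kulkarni and Horn \cite{KH} and Wang, Chong and Kulkarni \cite{WCK} proved that, under suitable assumptions, it is necessary and sufficient for the convergence of Robbins--Monro schemes in Hilbert spaces. This is essentially the case $Q=\Hs$, $T=I$. For other mappings $T$, the term $Tx_n-x_n$ in (HPA) carries no small factor. We shall see that (KC) is then not sufficient, and that it need not be necessary for a given problem.

In this paper we introduce the following class of errors.
\begin{enumerate}
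\item[(E)] $w_n\to0$, and for every $\delta>0$ there are a finite-dimensional subspace $V$ and vectors $a_n,b_n\in\Hs$, $c_n\in V$ such that $w_n=a_n+\Delta b_n+c_n$ and
\[
\limsup_{k\to\infty}\sum_{n\in I_k}\left(\|a_n\|+\|b_n\|^2\right)\leq\delta,\qquad\sup_k\sum_{n\in I_k}\|c_n\|<\infty .
\]
\end{enumerate}
Under (h1), we prove the following results.
\begin{enumerate}
\item[(1)] For errors satisfying (E) and for any given problem, $x_n\to q^*$ if and only if
\begin{equation}
\lim_{k\to\infty}\ \max_{J\subset I_k}\ \sum_{n\in J}\ip{w_n-\gamma_nG(q^*)}{p-q^*}=0\quad\text{for every }p\in C. \tag{N}
\end{equation}
\item[(2)] If $\dim\Hs=\infty$, this criterion is valid for all problems only if (E) holds.
\item[(3)] If $\dim\Hs\geq3$, then $x_n\to q^*$ for all problems and all starting points if and only if (E) and (KC) hold.
\end{enumerate}
Condition \eqref{old} implies $\sum_{I_k}\|w_n\|\to0$, and so it implies (KC) and (E) with $b_n=c_n=0$. The new class is much larger. For instance, let $\alpha_n=1/(n+2)$, $\beta_n=1/2$ and $\|e_n\|=(n+1)^{-r}$. Then \eqref{old} requires $r>1$, whereas $r>3/4$ is enough for pairwise orthogonal errors and $r>1/2$ is enough for errors alternating along a line.

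Section 2 contains three lemmas on sequences. Statement (1) is proved in Section 3, and statements (2) and (3) in Section 4. Section 5 gives an explicit condition which is sharp within the setting of \cite{MB}. Section 6 weakens \eqref{old} in the remaining case (h2).

\section{Preliminaries}

The first lemma is a block version of the lemma of Xu \cite{Xu} on recursive inequalities.

\begin{lemma}\label{scalar}
Let $\sigma>0$, $s_n\geq0$ and $t_n\in\mathbb R$ satisfy $s_{n+1}\leq(1-\sigma\alpha_n)s_n+t_n$ for large $n$. Put $R_k=\max_{n_k\leq n\leq n_{k+1}}\sqrt{s_n}$, and suppose that for large $k$
\[
\sum_{n\in J}t_n\leq\varepsilon_k(1+R_k)\quad\text{for all }J\subset I_k .
\]
If $\{\varepsilon_k\}$ is bounded, then $\{s_n\}$ is bounded. If $\varepsilon_k\to0$, then $s_n\to0$.
\end{lemma}

\begin{proof}
Let $k$ be large and $n_k<m\leq n_{k+1}$. By iteration,
\[
s_m\leq s_{n_k}\prod_{j=n_k}^{m-1}(1-\sigma\alpha_j)+\sum_{n=n_k}^{m-1}\pi_nt_n,\qquad\pi_n=\prod_{j=n+1}^{m-1}(1-\sigma\alpha_j).
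\]
The weights $\pi_n$ are nonnegative and increase to $\pi_{m-1}=1$. So the last sum is a convex combination of the sums $\sum_{n=l}^{m-1}t_n$, $n_k\leq l<m$. Therefore
\begin{equation}\label{two}
R_k^2\leq s_{n_k}+\varepsilon_k(1+R_k),\qquad s_{n_{k+1}}\leq e^{-\sigma}s_{n_k}+\varepsilon_k(1+R_k).
\end{equation}
If $\varepsilon_k\leq K$, the first inequality gives $R_k\leq\sqrt{s_{n_k}}+K+1$. The second then gives $s_{n_{k+1}}\leq e^{-\sigma/2}s_{n_k}+K'$ for some constant $K'$. Hence $\{s_{n_k}\}$ and $\{R_k\}$ are bounded. If $\varepsilon_k\to0$, then \eqref{two} yields first $s_{n_k}\to0$ and then $R_k\to0$.
\end{proof}

For vectors $\varphi_n$ indexed by $J$, we set $\En_J(\varphi)=\sum_{n,\,n+1\in J}\|\Delta\varphi_n\|^2$. The second lemma shows how (E) is used. Removing a telescoping part of the noise by summation by parts is a familiar device in stochastic approximation (see \cite{BMP}).

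\begin{lemma}\label{pair}
Assume (E) and let $\delta\in\,]0,1]$. There are a finite-dimensional subspace $V$, a decomposition $w_n=a_n+\Delta b_n+c_n$ with $c_n\in V$, a number $M\geq1$ and a sequence $\varepsilon_k\to0$ such that the following holds for large $k$. First,
\begin{equation}\label{abc}
\sum_{I_k}\|a_n\|\leq\delta,\qquad\sum_{I_k}\|b_n\|^2\leq\delta^2,\qquad\sum_{I_k}\|c_n\|\leq M .
\end{equation}
Second, if $J_1,\dots,J_m\subset I_k$ are disjoint intervals on which $\|\varphi_n\|\leq R$ and $\|P_V\varphi_n\|\leq\rho$, then
\begin{equation}\label{key}
\sum_{i=1}^m\Big|\sum_{n\in J_i}\ip{w_n}{\varphi_n}\Big|\leq(\delta+m\varepsilon_k)R+\delta\Big(\sum_{i=1}^m\En_{J_i}(\varphi)\Big)^{1/2}+M\rho .
\end{equation}
Moreover, $\sum_{I_k}\|w_n\|^2\to0$.
\end{lemma}

\begin{proof}
Condition (E), applied with $\delta^2/2$, gives \eqref{abc}. Choose positive integers $\ell_k\to\infty$ with $\ell_k\max_{I_k}\|w_n\|\to0$, and put
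\[
\varepsilon_k=2\ell_k\max_{I_k}\|w_n\|+2\ell_k^{-1/2}.
\]
An interval $J_i$ with at most $2\ell_k$ elements contributes at most $\varepsilon_kR$. If $J_i$ is longer, then by \eqref{abc} there are an index $l$ among its first $\ell_k$ elements and an index $l'$ among its last $\ell_k$ elements with $\|b_l\|,\|b_{l'}\|\leq\ell_k^{-1/2}$. At most $2\ell_k$ elements of $J_i$ lie outside $[l,l'[$, and
\[
\sum_{n=l}^{l'-1}\ip{\Delta b_n}{\varphi_n}=\ip{b_{l'}}{\varphi_{l'}}-\ip{b_l}{\varphi_l}-\sum_{n=l}^{l'-1}\ip{b_{n+1}}{\Delta\varphi_n}.
\]
In both cases,
\[
\Big|\sum_{J_i}\ip{w_n}{\varphi_n}\Big|\leq\varepsilon_kR+R\sum_{J_i}\|a_n\|+\Big(\sum_{J_i}\|b_n\|^2\Big)^{1/2}\En_{J_i}(\varphi)^{1/2}+\rho\sum_{J_i}\|c_n\| .
\]
Summing over $i$ and using the Cauchy--Schwarz inequality, we get \eqref{key}.

Finally, let $W_k=\sum_{I_k}\|w_n\|^2$. Taking $m=1$, $J_1=I_k$ and $\varphi_n=w_n$ in \eqref{key}, we find $W_k\leq o(1)+2\delta\sqrt{W_k}$. Thus $\limsup W_k\leq4\delta^2$, and $\delta$ is arbitrary.
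\end{proof}

The last lemma derives (E) by duality. We call $\{\varphi_n\}$ a \emph{test sequence} if $\varphi_n\rightharpoonup0$ and $\sup_k\En_{I_k}(\varphi)<\infty$.

\begin{lemma}\label{dual}
If $w_n\to0$ and $\sum_{I_k}\ip{w_n}{\varphi_n}\to0$ for every test sequence, then (E) holds.
\end{lemma}

\begin{proof}
Let $V_j=\operatorname{span}\{w_0,\dots,w_j\}$, let $X$ be the closure of $\bigcup_jV_j$, and fix $\delta>0$. For $\varphi\in X^{I_k}$ put
\[
\|\varphi\|_{j,k}=\delta\max_{I_k}\|\varphi_n\|+\delta\,\En_{I_k}(\varphi)^{1/2}+j\max_{I_k}\|P_{V_j}\varphi_n\| .
\]
We claim that there is $j\geq1$ such that
\begin{equation}\label{supp}
\sum_{I_k}\ip{w_n}{\varphi_n}\leq\|\varphi\|_{j,k}\quad\text{for all }k\geq j\text{ and all }\varphi\in X^{I_k}.
\end{equation}
Otherwise there are strictly increasing sequences $\{j_i\}$, $\{k_i\}$ and families $\varphi^i\in X^{I_{k_i}}$ with $\|\varphi^i\|_{j_i,k_i}=1$ and $\sum_{I_{k_i}}\ip{w_n}{\varphi^i_n}>1$. Let $\varphi_n=\varphi_n^i$ on $I_{k_i}$, and $\varphi_n=0$ on the other blocks. This is a bounded sequence in $X$, with $\En_{I_k}(\varphi)\leq\delta^{-2}$ for all $k$ and $\|P_{V_{j_i}}\varphi_n\|\leq1/j_i$ on $I_{k_i}$. It is therefore a test sequence, which contradicts the hypothesis.

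Fix $j$ as in \eqref{supp} and let $k\geq j$. Consider the set of all families $(a_n+\Delta b_n+c_n)_{n\in I_k}$, where $a_n,b_n\in X$, $c_n\in V_j$, $b_{n_k}=b_{n_{k+1}}=0$, and \eqref{abc} holds with $M=j$. It is a convex and weakly compact subset of $X^{I_k}$, and summation by parts shows that its support function is $\|\cdot\|_{j,k}$. By \eqref{supp} and the separation theorem, it contains $(w_n)_{n\in I_k}$.

Since $b_{n_k}=b_{n_{k+1}}=0$, the decompositions obtained on the different blocks fit together. For $n<n_j$ we take $a_n=w_n$ and $b_n=c_n=0$. This gives the decomposition in (E) with $\delta+\delta^2$ in place of $\delta$.
\end{proof}

\section{The convergence of the algorithm (HPA)}

In this section we fix a problem and establish the following criterion.

\begin{theorem}\label{main}
Assume (A1), (A2), (C1), (C2), (h1) and (E), and let $x_0\in Q$. The sequence $\{x_n\}$ generated by (HPA) is bounded, and it converges strongly to $q^*$ if and only if (N) holds. In particular, it converges strongly to $q^*$ if (KC) holds or if $C$ is a singleton.
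\end{theorem}

Choose $\nu>0$ such that $\beta_n,\lambda_n\geq\nu$ for large $n$, and put
\begin{gather*}
z_n=x_n-q^*,\qquad g_n=F(Tx_n)-f(x_n),\qquad h_n=e_n-\alpha_ng_n,\\
\tilde w_n=w_n-\gamma_nG(q^*),\qquad D_n=\frac{\nu^2}{12}\left(\|\Delta x_n\|^2+\|x_n-Tx_n\|^2\right).
\end{gather*}
Below, $K$ denotes constants independent of $n$, $k$ and $J$. The proof rests on two one-step inequalities.

\begin{lemma}\label{step}
For all large $n$ and all $p\in C$,
\begin{align}
\|x_{n+1}-p\|^2&\leq\|x_n-p\|^2-2D_n+2\ip{w_n-\gamma_ng_n}{x_n-p}+\frac2\nu\|h_n\|^2,\label{one}\\
\|z_{n+1}\|^2&\leq(1-\mu\nu\alpha_n)\|z_n\|^2+t_n,\label{oneq}
\end{align}
where $t_n=-D_n+2\ip{\tilde w_n}{z_n}+K(\|w_n\|^2+\alpha_n^2)$.
\end{lemma}

\begin{proof}
Let $y_n=P_Q(Tx_n+h_n)$, so that $x_{n+1}=\beta_nx_n+\lambda_ny_n$. From $\ip{Tx_n+h_n-y_n}{y_n-p}\geq0$ and (A1) we obtain
\[
\|y_n-p\|^2\leq\|x_n-p\|^2-\|y_n-Tx_n\|^2+2\ip{h_n}{y_n-p}.
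\]
We insert this into the identity
\[
\|x_{n+1}-p\|^2=\beta_n\|x_n-p\|^2+\lambda_n\|y_n-p\|^2-\beta_n\lambda_n\|y_n-x_n\|^2
\]
and use $2\ip{h_n}{y_n-x_n}\leq\frac{\beta_n}2\|y_n-x_n\|^2+\frac2{\beta_n}\|h_n\|^2$. This gives \eqref{one} with $2D_n$ replaced by $\frac{\nu^2}2(\|y_n-x_n\|^2+\|y_n-Tx_n\|^2)$. The latter quantity is at least $2D_n$, because
\[
\|\Delta x_n\|^2+\|x_n-Tx_n\|^2\leq3\|y_n-x_n\|^2+2\|y_n-Tx_n\|^2 .
\]

Next, $g_n=G(x_n)+F(Tx_n)-F(x_n)$, so (A2) gives
\begin{align*}
-2\gamma_n\ip{g_n}{z_n}&\leq-2\mu\gamma_n\|z_n\|^2-2\gamma_n\ip{G(q^*)}{z_n}+K\alpha_n\sqrt{D_n}\,\|z_n\|\\
&\leq-(2\mu\gamma_n-K\alpha_n^2)\|z_n\|^2-2\gamma_n\ip{G(q^*)}{z_n}+D_n .
\end{align*}
Since $\|Tx_n-q^*\|\leq\|z_n\|$, we have $\|g_n\|\leq K(1+\|z_n\|)$. Thus
\[
\|h_n\|^2\leq K\left(\|w_n\|^2+\alpha_n^2+\alpha_n^2\|z_n\|^2\right).
\]
As $\gamma_n\geq\nu\alpha_n$ and $\alpha_n\to0$, inequality \eqref{one} with $p=q^*$ implies \eqref{oneq}.
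\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The sequence $\{\tilde w_n\}$ satisfies (E), since $\gamma_nG(q^*)$ can be included in $c_n$. Moreover, $\sum_{I_k}(\|w_n\|^2+\alpha_n^2)\to0$ by Lemma \ref{pair} and (C1).

\smallskip
\emph{Step 1: boundedness.} Let $R_k=\max_{n_k\leq n\leq n_{k+1}}\|z_n\|$. Lemma \ref{pair}, applied to $\{\tilde w_n\}$ with $\delta=1$, shows that for large $k$ and $J\subset I_k$,
\[
\Big|\sum_J\ip{\tilde w_n}{z_n}\Big|\leq KR_k+K\Big(\sum_JD_n\Big)^{1/2},
\]
and therefore
\[
\sum_Jt_n\leq K(1+R_k)-\frac12\sum_JD_n .
\]
By Lemma \ref{scalar}, $\{z_n\}$ is bounded. Summing \eqref{oneq} over $I_k$, we then get $\sup_k\sum_{I_k}D_n<\infty$. We fix $R\geq1$ such that, for all $n$ and $k$,
\begin{equation}\label{bd}
\|z_n\|\leq R,\qquad\sum_{I_k}\left(\|\Delta x_n\|^2+\|x_n-Tx_n\|^2\right)\leq R^2 .
\end{equation}
In particular, $\{g_n\}$ is bounded and $\sum_{I_k}\|h_n\|^2\to0$.

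\smallskip
\emph{Step 2: the motion parallel to $C$.} As in Opial's argument \cite{Opi}, we compare the distances to two fixed points. For $p\in C$ let
\[
\Lambda_n(p)=\|x_n-p\|^2-\|x_{n+1}-p\|^2+2\ip{w_n-\gamma_ng_n}{x_n-p}+\frac2\nu\|h_n\|^2 .
\]
By \eqref{one}, $\Lambda_n(p)\geq0$ for large $n$. By \eqref{key} and \eqref{bd}, the sums $\sum_{I_k}\Lambda_n(p)$ are bounded. Since
\[
\Lambda_n(p)-\Lambda_n(q^*)=2\ip{\Delta x_n-w_n+\gamma_ng_n}{p-q^*},
\]
the sums $\sum_{I_k}|\ip{\Delta x_n-\tilde w_n}{p-q^*}|$ are bounded as well. Let $L$ be the linear span of $C-q^*$ (not its closure). For every finite-dimensional subspace $U\subset L$ we conclude that
\begin{equation}\label{bv}
\sup_k\sum_{I_k}\|P_U(\Delta x_n-\tilde w_n)\|<\infty .
\end{equation}

\smallskip
\emph{Step 3: (N) is sufficient.} By \eqref{oneq} and Lemma \ref{scalar}, it is enough to prove that
\begin{equation}\label{goal}
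\lim_{k\to\infty}\ \max_{J\subset I_k}\ \sum_J\ip{\tilde w_n}{z_n}=0 .
\end{equation}
Fix $\delta\in\,]0,1]$. Let $V$, $M$, $a_n$, $b_n$, $c_n$, $\varepsilon_k$ be given by Lemma \ref{pair} for $\{\tilde w_n\}$, and put $\rho=\delta/M$. There is a finite-dimensional subspace $U\subset L$ such that
\begin{equation}\label{U}
\|P_V(v-P_Uv)\|\leq\frac{\rho}{2R}\|v\|\quad\text{for all }v\in L .
\end{equation}
Indeed, let $\{v_i\}$ be an orthonormal basis of $V$ and $v_i'=P_{\overline L}v_i$. Then $\ip{v_i}{v-P_Uv}=\ip{v_i'-P_Uv_i'}{v}$ for $v\in L$, so it suffices that $U$ contain good enough approximations of the finitely many vectors $v_i'$.

Put $Y=U+V$ and $C_R=\{p\in C:\|p-q^*\|\leq R\}$. Choose a finite set $\mathcal P\subset C_R$ such that every point of $P_Y(C_R)$ is at distance less than $\rho$ from $P_Y(\mathcal P)$. There is $\theta>0$ such that
\begin{equation}\label{near}
x\in Q,\ \ \|x-q^*\|\leq R,\ \ \|x-Tx\|\leq\theta\ \Longrightarrow\ \min_{p\in\mathcal P}\|P_Y(x-p)\|\leq\rho .
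\end{equation}
Otherwise, counterexamples for $\theta=1/j$ would have a weak cluster point $\xi$, which lies in $C_R$ by (A1). Since $P_Y$ has finite rank, we would get $\|P_Y(\xi-p)\|\geq\rho$ for all $p\in\mathcal P$, contrary to the choice of $\mathcal P$.

Call $n$ \emph{bad} if $\|x_n-Tx_n\|>\theta$ or $\|b_n\|>\rho/3$, and \emph{good} otherwise. By \eqref{bd} and \eqref{abc}, the number of bad indices in $I_k$ is bounded independently of $k$. For each good $n$ we use \eqref{near} to choose $p_n\in\mathcal P$ with $\|P_Y(x_n-p_n)\|\leq\rho$.

Since $\Delta(x_n-b_n)=(\Delta x_n-\tilde w_n)+a_n+c_n$, it follows from \eqref{bv} and \eqref{abc} that the total variation of $P_U(x_n-b_n)$ on $I_k$ is bounded independently of $k$. Given $J\subset I_k$, we split its good indices into intervals $J_1,\dots,J_m$ from left to right. A new interval is started after a bad index, and whenever $P_U(x_n-b_n)$ is at distance more than $\rho/3$ from its value at the start of the current interval. Then $m\leq m_0$, where $m_0$ is independent of $J$ and $k$.

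Let $l_i=\min J_i$ and $n\in J_i$. We have $\|P_U(x_n-x_{l_i})\|\leq\rho$, hence $\|P_U(p_n-p_{l_i})\|\leq3\rho$. By \eqref{U}, $\|P_V(p_n-p_{l_i})\|\leq4\rho$. Consequently $\varphi_n:=x_n-p_{l_i}$ satisfies $\|P_V\varphi_n\|\leq5\rho$ and $\|\varphi_n\|\leq2R$. Writing $z_n=(p_{l_i}-q^*)+\varphi_n$ on $J_i$ and applying \eqref{key} and \eqref{bd}, we obtain for large $k$
\begin{align*}
\sum_J\ip{\tilde w_n}{z_n}\leq{}&R\sum_{n\in I_k\text{ bad}}\|\tilde w_n\|+\sum_{i=1}^m\sum_{n\in J_i}\ip{\tilde w_n}{p_{l_i}-q^*}\\
&+2R(\delta+m_0\varepsilon_k)+\delta R+5\delta .
\end{align*}
The first term tends to $0$ because $\tilde w_n\to0$. The second is at most
\[
m_0\max_{p\in\mathcal P}\ \max_{J'\subset I_k}\ \sum_{J'}\ip{\tilde w_n}{p-q^*},
\]
which tends to $0$ by (N). So the upper limit of the nonnegative quantity in \eqref{goal} is at most $(3R+5)\delta$. As $R$ does not depend on $\delta$, this proves \eqref{goal}.

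\smallskip
\emph{Step 4: (N) is necessary.} Suppose that $z_n\to0$. Then $Tx_n\to q^*$ and $g_n\to G(q^*)$. For each $\delta\in\,]0,1]$, \eqref{key} and \eqref{bd} give $\max_{J\subset I_k}|\sum_J\ip{\tilde w_n}{z_n}|\leq\delta R+o(1)$, so this maximum tends to $0$. Hence, for $p\in C$ and uniformly in $J\subset I_k$,
\[
0\leq\sum_J\Lambda_n(p)=2\sum_J\ip{\tilde w_n}{x_n-p}+o(1)=-2\sum_J\ip{\tilde w_n}{p-q^*}+o(1).
\]
This is (N), since the empty interval is allowed.

Finally, (N) is trivial if $C=\{q^*\}$, and it follows from (KC) because $\ip{G(q^*)}{p-q^*}\geq0$ for $p\in C$.
\end{proof}

\begin{remark}
If $\{e_n/\alpha_n\}$ is relatively compact, then (E) holds with $b_n=0$ and $c_n=P_Vw_n$ for a large enough $V$. In finite dimension, Theorem \ref{main} therefore decides the convergence to $q^*$ for every problem and all errors $e_n=O(\alpha_n)$. For example, take $Q=\Hs=\mathbb R$, $T=P_{[0,\infty[}$, $F=I$, $f\equiv-1$ and $e_n=s\alpha_n$. Then (N) holds exactly when $s\leq1$, while (KC) holds only for $s=0$.
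\end{remark}

\section{The necessity of the conditions (E) and (KC)}

We say that (HPA) \emph{solves} a problem if $x_n\to q^*$ for every $x_0\in Q$. A \emph{model problem} is a problem in which $Q=\Hs$, $F=I$, $f=0$, and $T$ is continuous with $T0=0$. For such a problem $q^*=0$, and (HPA) can be written as
\begin{equation}\label{model}
w_n=\Delta x_n+\lambda_n(x_n-Tx_n)+\gamma_nTx_n .
\end{equation}
In this section we assume (C1), (C2) and (h1). We also assume that the inequalities $\alpha_n<1$ and $\beta_n<1$, which are automatic for large $n$, hold for all $n$.

\begin{theorem}\label{nec}
If $\dim\Hs=\infty$, the following are equivalent:
\begin{enumerate}
\item[(a)] (E) holds;
\item[(b)] (HPA) solves every problem which satisfies (N);
\item[(c)] (HPA) solves every model problem with $C=\{0\}$.
\end{enumerate}
If $3\leq\dim\Hs\leq\infty$, the following are equivalent:
\begin{enumerate}
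\item[(a$'$)] (E) and (KC) hold;
\item[(b$'$)] (HPA) solves every problem;
\item[(c$'$)] (HPA) solves every model problem.
\end{enumerate}
\end{theorem}

We shall test the errors with a rule that depends on $n$. The next lemma reproduces such a rule, along one orbit, by a single continuous mapping.

\begin{lemma}\label{real}
Let $X\neq\{0\}$ be a Hilbert space and let $w_n'\to0$ in $X$. Let $\Phi_n:X\to X$ satisfy $\|\Phi_n(y)\|\leq\|y\|$ for all $y$, and $\Phi_n(\xi_n)\rightharpoonup0$ for every sequence $\{\xi_n\}$ in $X$. Then there are a continuous mapping $S:X\to X$ and a point $y_0\in X$ such that
\begin{enumerate}
\item[(1)] $S0=0$, $\|Sy\|<\|y\|$ for $y\neq0$, and $I-S$ is demiclosed at $0$;
\item[(2)] the sequence $y_{n+1}=\beta_ny_n+\lambda_n(1-\alpha_n)Sy_n+w_n'$ satisfies $\|Sy_n-\Phi_n(y_n)\|\leq4^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any $y_0\neq0$. Given $y_n\neq0$, the set of all $d\in X$ with $\|d\|<\|y_n\|$ and $\|d-\Phi_n(y_n)\|<4^{-n}$ is open and nonempty, hence infinite. Since $\lambda_n(1-\alpha_n)>0$, it contains a point $d_n$ such that
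\[
y_{n+1}:=\beta_ny_n+\lambda_n(1-\alpha_n)d_n+w_n'\notin\{0,y_0,\dots,y_n\}.
\]
We have $d_n\rightharpoonup0$, and therefore $y_n\rightharpoonup0$ because $\limsup\beta_n<1$. Thus the points $y_n$ are distinct and nonzero, and they have no strong cluster point other than $0$. We can then choose radii
\[
0<\rho_n<\min\Big\{2^{-n},\ \frac{\|y_n\|-\|d_n\|}2,\ \frac12\inf_{m\neq n}\|y_m-y_n\|\Big\}.
\]
The open balls $B_n=B(y_n,\rho_n)$ are disjoint, and they form a locally finite family in $X\setminus\{0\}$. Define
\[
Sy=\Big(1-\frac{\|y-y_n\|}{\rho_n}\Big)d_n\ \text{ for }y\in B_n,\qquad Sy=0\ \text{ for }y\notin\bigcup_nB_n .
\]
Then $Sy_n=d_n$, which gives (2). On $B_n$ we have $\|y\|-\|Sy\|>\rho_n$. Hence $S0=0$ and $\|Sy\|<\|y\|$ for $y\neq0$. This makes $S$ continuous at $0$, and local finiteness gives continuity elsewhere.

Let $\xi_j\rightharpoonup\xi$ and $\xi_j-S\xi_j\to0$. Since $\|y-Sy\|>\rho_n$ on $B_n$, each ball contains $\xi_j$ for only finitely many $j$. As $d_n\rightharpoonup0$, it follows that $S\xi_j\rightharpoonup0$, and so $\xi=0$.
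\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Theorem \ref{main} gives (a)$\Rightarrow$(b) and (a$'$)$\Rightarrow$(b$'$), and the implications (b)$\Rightarrow$(c) and (b$'$)$\Rightarrow$(c$'$) are clear. Under (c) or (c$'$), the choice $T=0$ in \eqref{model} gives $w_n\to0$. Under (c$'$), the choice $T=I$ gives $\|\sum_Jw_n\|\leq4\sup_{n\geq n_k}\|x_n\|$ for $J\subset I_k$, and so (KC) holds. Since (c$'$) implies (c), it remains to prove (E) in two cases:
\begin{enumerate}
\item[(I)] $\dim\Hs=\infty$ and (c) holds;
\item[(II)] $3\leq\dim\Hs<\infty$ and (c$'$) holds.
\end{enumerate}
Let $\{\varphi_n\}$ be a test sequence, $A=\sup_k\En_{I_k}(\varphi)$ and $R_k=\max_{I_k}\|\varphi_n\|$. By Lemma \ref{dual}, we have to show that $\sum_{I_k}\ip{w_n}{\varphi_n}\to0$.

\smallskip
\emph{Step 1: a rule depending on $n$.} We choose unit vectors $u_k\perp u_k'$, both orthogonal to $\varphi_n$ for $n\in I_k$, as follows. In case (I), we choose them inductively so that all the vectors $u_k,u_k'$ together form an orthonormal system and $u_k\perp w_n$ for $n\in I_k$. In case (II), we may assume by linearity that all $\varphi_n$ lie on one line through $0$, and we take $u_k=u$ and $u_k'=u'$ independent of $k$. In this case $R_k\to0$ and (KC) holds. Thus in both cases
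\begin{equation}\label{uk}
R_ku_k'\rightharpoonup0,\qquad\sum_{I_k}\ip{w_n}{u_k}\to0 .
\end{equation}

Fix $\theta>0$ and a sign, and set
\[
v_n=\theta\Big(\varphi_n\pm\sqrt{2R_k^2-\|\varphi_n\|^2}\ u_k'\Big),\qquad n\in I_k .
\]
Then $v_n\rightharpoonup0$, $v_n\perp u_k$, and $\|v_n\|$ is constant on $I_k$. The function $t\mapsto\sqrt{2R_k^2-t^2}$ is $1$-Lipschitzian on $[0,R_k]$, so $\En_{I_k}(v)\leq2\theta^2A$. Let $\Pi_n$ be the metric projection onto the segment $[-v_n,v_n]$, and put
\[
\Psi_n(x)=\Pi_nx+\min\Big\{1,\sqrt{\|x\|^2-\|\Pi_nx\|^2}\Big\}\,u_k,\qquad n\in I_k .
\]
Near $0$, this mapping stores in the direction $u_k$ the norm that is lost in the projection.

\smallskip
\emph{Step 2: a single mapping.} We claim that there are a model problem and an orbit $\{x_n\}$ of (HPA) such that
\begin{equation}\label{orbit}
x_n\to0,\qquad\sum_{n=0}^\infty\|Tx_n-\Psi_n(x_n)\|<\infty .
\end{equation}
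In case (I), we apply Lemma \ref{real} with $X=\Hs$, $w_n'=w_n$ and $\Phi_n=\Psi_n$, which is allowed because $v_n\rightharpoonup0$ and $u_k\rightharpoonup0$. We take $T=S$ and $x_0=y_0$. Then $C=\{0\}$, and (c) gives $x_n\to0$.

In case (II), we apply the lemma with $X=u^\perp$, $w_n'=P_Xw_n$ and $\Phi_n=\Pi_n|_X$, and we define
\[
Tx=SP_Xx+\sqrt{\|x\|^2-\|SP_Xx\|^2}\ u .
\]
This mapping is continuous, and its fixed point set is $\{su:s\geq0\}$. It satisfies $\|Tx\|=\|x\|$ and $\ip{Tx}{u}\geq\ip{x}{u}$, so it is quasi-nonexpansive. Demiclosedness follows from continuity, as the dimension is finite. The orbit starting from $x_0=y_0$ satisfies $P_Xx_n=y_n$, and it tends to $0$ by (c$'$). Since $\Pi_nx_n=\Pi_ny_n$, we get $\|Tx_n-\Psi_n(x_n)\|=O(2^{-n})$. This proves \eqref{orbit}.

\smallskip
\emph{Step 3: conclusion.} For $n\in I_k$ write
\[
x_n=\tau_nv_n+r_n+s_nu_k,\qquad\text{where }\tau_nv_n=\Pi_nx_n,\quad|\tau_n|\leq1,\quad s_n=\ip{x_n}{u_k},
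\]
and put $s_n'=\sqrt{\|x_n\|^2-\|\Pi_nx_n\|^2}$. The characterization of the projection onto $[-v_n,v_n]$ gives $\ip{r_n}{\tau_nv_n}=|\ip{r_n}{v_n}|$. Hence
\begin{equation}\label{loss}
(s_n')^2-s_n^2=\|r_n\|^2+2|\ip{r_n}{v_n}| ,
\end{equation}
and in particular $s_n'\geq|s_n|$. By \eqref{model} and \eqref{orbit},
\begin{equation}\label{dec}
w_n=\Delta x_n+\lambda_nr_n-\lambda_n(s_n'-s_n)u_k+\xi_n,\qquad\text{with }\sum_{I_k}\|\xi_n\|\to0 .
\end{equation}

We take the inner product of \eqref{dec} with $u_k$ and sum over $I_k$. Since $r_n\perp u_k$ and $x_n\to0$, \eqref{uk} gives $\sum_{I_k}\lambda_n(s_n'-s_n)\to0$. The terms are nonnegative and $\liminf\lambda_n>0$, so \eqref{loss} yields
\begin{equation}\label{small}
\sum_{I_k}\left(\|r_n\|^2+|\ip{r_n}{v_n}|\right)\to0 .
\end{equation}
Next we take the inner product of \eqref{dec} with $v_n$ and sum by parts. Since $\|v_n\|$ is constant on $I_k$, we have $\ip{v_{n+1}}{\Delta v_n}=\frac12\|\Delta v_n\|^2$ whenever $n,n+1\in I_k$. Therefore
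\begin{align*}
\sum_{I_k}\ip{w_n}{v_n}&=-\sum_{n,\,n+1\in I_k}\ip{x_{n+1}}{\Delta v_n}+o(1)\\
&=-\sum_{n,\,n+1\in I_k}\Big(\frac{\tau_{n+1}}2\|\Delta v_n\|^2+\ip{r_{n+1}}{\Delta v_n}\Big)+o(1).
\end{align*}
By \eqref{small} and the Cauchy--Schwarz inequality, $\limsup_k|\sum_{I_k}\ip{w_n}{v_n}|\leq\theta^2A$. This holds for both signs in the definition of $v_n$. Averaging over the two signs and dividing by $\theta$, we find
\[
\limsup_{k\to\infty}\Big|\sum_{I_k}\ip{w_n}{\varphi_n}\Big|\leq\theta A .
\]
Letting $\theta\to0$ finishes the proof.
\end{proof}

\section{A sharp cancellation condition}

In this section the errors are known only through bounds on their partial sums. Let $N_k$ be the number of elements of $I_k$, and let $\omega_k:[0,\infty[\,\to[0,\infty[$ be concave and nondecreasing. We consider the errors which satisfy
\begin{equation}\label{mod}
\Big\|\sum_{n\in J}w_n\Big\|\leq\omega_k(|J|)\quad\text{for all }k\text{ and all }J\subset I_k .
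\end{equation}

\begin{theorem}\label{expl}
Assume (C1), (C2) and (h1). If
\begin{equation}\label{root}
\sqrt{N_k}\ \omega_k\big(\sqrt{N_k}\big)\to0,
\end{equation}
then (HPA) solves every problem, for all errors satisfying \eqref{mod}. If \eqref{root} fails and $\dim\Hs=\infty$, there are errors satisfying \eqref{mod} and (KC) for which (HPA) does not solve some model problem with $T$ linear and nonexpansive.
\end{theorem}

\begin{proof}
Assume \eqref{root}. Cut $I_k$ into at most $3\sqrt{N_k}$ intervals with at most $\sqrt{N_k}$ elements each. On such an interval $[l,m]$ put $b_n=\sum_{j=l}^{n-1}w_j$, $a_n=0$ for $n<m$, and $a_m=\sum_{j=l}^mw_j$. Then $w_n=a_n+\Delta b_n$ for all $n$, and
\[
\sum_{I_k}\|a_n\|\leq3\sqrt{N_k}\,\omega_k\big(\sqrt{N_k}\big)\to0,\qquad\sum_{I_k}\|b_n\|^2\leq N_k\,\omega_k\big(\sqrt{N_k}\big)^2\to0 .
\]
Thus (E) and (KC) hold, and Theorem \ref{main} applies.

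Now suppose that \eqref{root} fails, and put $\theta_k=N_k^{-1/2}$, so that $\theta_k\to0$. There are $\varepsilon,\nu>0$ and an infinite set $\mathcal K$ such that, for $k\in\mathcal K$ and $n\in I_k$,
\[
\omega_k(1/\theta_k)\geq2\varepsilon\theta_k,\qquad\lambda_n\geq\nu,\qquad\alpha_n+\theta_k^2/2\leq1/2 .
\]
Choose mutually orthogonal planes $X_k$, $k\in\mathcal K$, and identify each of them with $\mathbb C$. Let $T$ be the linear mapping that acts on $X_k$ as multiplication by $e^{i\theta_k}$ and vanishes on the orthogonal complement of these planes. For $k\in\mathcal K$ and $n\in I_k$ write
\[
m_n:=\beta_n+\lambda_n(1-\alpha_n)e^{i\theta_k}=|m_n|e^{i\vartheta_n},\qquad0<\vartheta_n\leq\theta_k .
\]
Within this block define $\zeta_{n_k}=1$, $\zeta_{n+1}=e^{i\vartheta_n}\zeta_n$ and $w_n=\varepsilon\theta_k(\zeta_{n+1}-\zeta_n)\in X_k$. On the other blocks let $w_n=0$. For $k\in\mathcal K$ and $J\subset I_k$, the concavity and monotonicity of $\omega_k$ give
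\[
\Big\|\sum_Jw_n\Big\|\leq2\varepsilon\theta_k\min\{1,|J|\theta_k\}\leq\omega_k(|J|).
\]
So \eqref{mod} and (KC) hold.

Let $x_0=0$, fix $k\in\mathcal K$, and let $\xi_n$ be the component of $x_n$ in $X_k$. Then $\xi_{n_k}=0$ and $\xi_{n+1}=m_n\xi_n+w_n$ for $n\in I_k$. Hence
\[
\operatorname{Im}\frac{\xi_{n+1}}{\zeta_{n+1}}=|m_n|\operatorname{Im}\frac{\xi_n}{\zeta_n}+\varepsilon\theta_k\sin\vartheta_n .
\]
Here $\sin\vartheta_n\geq\lambda_n(1-\alpha_n)\sin\theta_k\geq\nu\theta_k/4$. Also $1\geq|m_n|\geq1-\alpha_n-\theta_k^2/2\geq e^{-2\alpha_n-\theta_k^2}$, so $\prod_{I_k}|m_n|\geq e^{-5}$. It follows that $\|x_{n_{k+1}}\|\geq e^{-5}\varepsilon\nu/4$ for every $k\in\mathcal K$.
\end{proof}

\begin{remark}
The errors just constructed satisfy $\sum_{I_k}\|w_n\|\leq\varepsilon$. If they are all placed in one plane, they satisfy (E) and (KC), and they become harmless for every problem. So the requirement $\dim V<\infty$ in (E) is essential, and no condition on the norms of the sums $\sum_Jw_n$, $J\subset I_k$, can characterize the admissible errors.
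\end{remark}

\begin{remark}
Let $\alpha_n=1/(n+2)$ and $\beta_n=1/2$, so that $N_k$ is comparable to $n_k+1$. For $\omega_k(t)=(n_k+1)^{-r}t^s$ with $s\in[0,1]$, condition \eqref{root} means that
\[
r>\frac{1+s}2 .
\]
The case $s=1$ involves no cancellation and matches \eqref{old}. The cases $s=1/2$ and $s=0$ give the two examples of the introduction.

For $e_n=(-1)^n(n+1)^{-r}v$ with $v\neq0$, the bound $r>1/2$ is sharp already in the plane. Indeed, let $u\perp v$ be a unit vector, and consider the model problem with the nonexpansive mapping $Tx=\|x\|u$. If $x_n\to0$, then \eqref{model} gives $\sum_{I_k}(\|x_n\|-\ip{x_n}{u})\to0$. Thus $y_n=P_{u^\perp}x_n$ satisfies $\sum_{I_k}\|y_n\|^2\to0$. Since $w_n=y_{n+1}-\beta_ny_n$, we get $\sum_{I_k}\|w_n\|^2\to0$, that is, $r>1/2$. In contrast, (KC) holds for all $r>0$.
\end{remark}

\section{The study of the limit case $\liminf\beta_n=0$}

Here we return to the setting of \cite{MB}: $T$ is nonexpansive with $C\neq\emptyset$, $F$ is Lipschitzian and $\eta$-strongly monotone, and $f$ is $\alpha$-Lipschitzian with $\alpha<\eta$. We use two results of that paper. By \cite[Lemma 3.2]{MB}, there is $\sigma>0$ such that $S_n:=\alpha_nf+(I-\alpha_nF)T$ is $(1-\sigma\alpha_n)$-Lipschitzian for large $n$. By \cite[Theorem 4.1]{MB}, the sequence $\{\bar x_n\}$ generated by (HPA) with $e_n=0$ converges strongly to $q^*$ under (C1), (C2) and
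\begin{enumerate}
\item[(h2)] $\limsup\beta_n<1$, and each of the sequences $\{|\Delta\alpha_n|\}$ and $\{|\Delta\beta_n|\}$ is summable or $o(\alpha_n)$.
\end{enumerate}
(The limit $1$ printed in \cite{MB} for $\Delta\alpha_n/\alpha_n$ should read $0$, as in the proof given there.) The next theorem shows that cancellation still helps in this case, to an extent measured by $\beta_n$.

\begin{theorem}\label{limit}
Assume (C1), (C2) and $\limsup\beta_n<1$. Suppose that $w_n=a_n+\Delta b_n$, where $b_n=0$ whenever $\beta_n=0$, and that, with the convention $0/0=0$,
\[
\sum_{n\in I_k}\Big(\|a_n\|+\frac{\|b_n\|^2}{\beta_n}\Big)\to0 .
\]
Then $x_n-\bar x_n\to0$. In particular, $x_n\to q^*$ under (h2).
\end{theorem}

\begin{proof}
Let $n$ be large. Put $d_n=x_n-\bar x_n$ and $y_n=P_Q(S_nx_n+e_n)-P_Q(S_n\bar x_n)$. Since $P_Q$ is firmly nonexpansive, $\|y_n\|^2\leq\ip{S_nx_n-S_n\bar x_n+e_n}{y_n}$. Therefore
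\[
\|y_n\|^2\leq(1-\sigma\alpha_n)\|d_n\|^2+2\ip{e_n}{y_n}.
\]
From $d_{n+1}=\beta_nd_n+\lambda_ny_n$ we obtain $y_n=d_{n+1}+\frac{\beta_n}{\lambda_n}\Delta d_n$ and
\[
\|d_{n+1}\|^2\leq(1-\sigma\gamma_n)\|d_n\|^2-\frac{\beta_n}{\lambda_n}\|\Delta d_n\|^2+2\ip{w_n}{y_n}.
\]
Moreover,
\[
\ip{w_n}{y_n}=\ip{a_n}{d_{n+1}}+\ip{b_{n+1}}{d_{n+1}}-\ip{b_n}{d_n}+\Big\langle\frac{\beta_n}{\lambda_n}w_n-b_n,\Delta d_n\Big\rangle .
\]
Twice the last term is at most $\frac{\beta_n}{\lambda_n}\|\Delta d_n\|^2+\frac2{\lambda_n}\|w_n\|^2+2\|b_n\|^2/\beta_n$. Hence $\|d_{n+1}\|^2\leq(1-\sigma\gamma_n)\|d_n\|^2+2t_n$, where
\[
t_n=\ip{a_n}{d_{n+1}}+\ip{b_{n+1}}{d_{n+1}}-\ip{b_n}{d_n}+\frac{\|w_n\|^2}{\lambda_n}+\frac{\|b_n\|^2}{\beta_n}.
\]
The hypothesis implies that $b_n\to0$ and $\sum_{I_k}\|w_n\|^2\to0$. So there are $\varepsilon_k\to0$ such that $\sum_Jt_n\leq\varepsilon_k(1+\max_{n_k\leq n\leq n_{k+1}}\|d_n\|)$ for large $k$ and all $J\subset I_k$. Since $\liminf\gamma_n/\alpha_n>0$, Lemma \ref{scalar} gives $d_n\to0$.
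\end{proof}

\begin{remark}
Theorems \ref{main} and \ref{limit} together extend both cases of \cite[Theorem 4.1]{MB}. The mappings built in the proof of Theorem \ref{nec} are continuous and quasi-nonexpansive, but in general they are not nonexpansive. For nonexpansive mappings, the exact statements proved here are Theorems \ref{main} and \ref{expl}, and we do not claim that (E) is necessary for this smaller class. We leave open the description of all the errors tolerated by every nonexpansive mapping, as well as the analogue of Theorem \ref{nec} in dimensions one and two.
\end{remark}

\end{document}
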